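# FedToll: Exact Recovery of Shared and Sparse Client Components from O(k + s log d + log n) Samples, without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear FedORS model, each of $n$ clients has a regression vector in $\mathbb R^d$ that is the sum of a component in a shared $k$-dimensional subspace and a private sparse residual. The known guarantee assumes that the algorithm's own errors are sparse at every round, and it stops at an error floor. We give a polynomial-time federated algorithm, FedToll, that needs no assumption on its iterates and has no floor. It uses $m=O(k+s\log(ed/s)+\log n)$ samples per client in total, where $s$ is the sparsity.

If each coordinate occurs in at most $\zeta$ residuals, FedToll recovers the models of all but $O(k\zeta+kd/m)$ clients. It separates their two components with only a logarithmic factor more exceptions, which is optimal up to that factor. The representation, the heads and the residual values are arbitrary. If the residuals are orthogonal to the representation and the heads span it robustly, FedToll also recovers the representation, and then every client, to any accuracy. The main new step is to charge clients for coordinates that many of them use.

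## 1 Introduction

Representation-based personalized federated learning lets clients share a low-dimensional feature map and fit their own heads (Collins et al., 2021). FedORS (Anonymous, 2027) adds a private residual, orthogonal to the representation, so that client $i$ has the regression vector $\theta_i^*=B^*w_i^*+\mathbf s_i^*$. Its main theorem uses $O(s\log d+k+\log n)$ fresh samples per client in each round and proves

$$\operatorname{dist}(B^T,B^*)\le(1-\beta\eta)^T\operatorname{dist}(B^0,B^*)+\varepsilon_0 .$$

Here $\beta\eta$ is at most of order $1/k$. The floor $\varepsilon_0$ can be positive even without noise.

That theorem assumes that $\theta_i^*-B^tw_i^t$ is $s$-sparse at every round $t$. At $t=0$, this says that $\theta_i^*$ is a sparse perturbation of a known vector, so each client could already recover its model alone. The case in which the shared component is dense and unknown is not covered. Pal et al. (2024) treat that case, but they need an incoherent representation, incoherent heads, a warm start and polynomially more samples.

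Without incoherence there is a specific obstacle. The part of $B^*w_i^*$ that has not yet been learned may itself be nearly sparse. The client's sparse fit then absorbs it, and the server receives little signal. One client cannot detect this, but the population can. The leverage scores of a $k$-dimensional subspace sum to $k$, so absorption by many clients forces them onto the same coordinates. FedToll raises the price of crowded coordinates until absorption is rare, while true residuals with little overlap remain cheap.

Our contributions are as follows.

- **Recovery without incoherence or diversity.** With the FedORS sample size, drawn once, we recover both components for all but a near-optimal number of clients. The feature covariances may be unknown and may differ between clients.
- **No error floor.** Under orthogonality and a spanning condition on the heads, we recover $B^*$ to any accuracy, with no initial estimate. Conditioning affects only a logarithm in the number of rounds.
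- **Adaptation.** Given the learned representation, every old or new client recovers both components locally, however coherent $B^*$ is.

## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $v_U$ for the restriction of $v$ to $U\subseteq[d]$. Residuals are set in bold to distinguish them from the sparsity $s$. For $A\succ0$, let $|v|_A=(v^\top A^{-1}v)^{1/2}$.

For a subspace $V$, let $P_V$ be its orthogonal projector and $\operatorname{lev}_j(V)=(P_V)_{jj}$ its leverage scores. These sum to $\dim V$. If $P_U$ is the projector onto the coordinates in $U$, then

$$\|P_VP_U\|^2\le\|P_VP_U\|_F^2=\sum_{j\in U}\operatorname{lev}_j(V).\tag{1}$$

The constants $C,c,C_0,\dots$ are positive and depend only on the number $\alpha$ in Assumption 1.

### 2.2 Personalized federated learning problem

Client $i\in[n]$ draws samples $(x,y)$ from a distribution $\mathcal D_i$, and all samples are independent. Each client holds three batches of $m$ samples: one for training, one for validation, and one for the final step of Section 3.4. No further data are drawn. Clients communicate with a server in rounds.

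## 3 Linear FedToll

### 3.1 Linear formulation

Let $1\le k,s\le d$. The labels satisfy $|y-\langle\theta_i^*,x\rangle|\le\varepsilon$, where

$$\theta_i^*=\ell_i^*+\mathbf s_i^*,\qquad \ell_i^*=B^*w_i^* .$$

The matrix $B^*\in\mathbb R^{d\times k}$ has orthonormal columns and span $V^*$. In the noiseless model of FedORS, $\varepsilon>0$ is a tolerance that we may choose freely. Let $r$ be a known bound on all $\|w_i^*\|$ and $\|\mathbf s_i^*\|$.

We divide features and labels by $\sqrt m$. The training batch is then $y_i=X_i\theta_i^*+\xi_i$, with $X_i\in\mathbb R^{m\times d}$ and $\|\xi_i\|\le\varepsilon$. The validation batch $(X_i',y_i')$ has the same form.

### 3.2 The FedToll algorithm

The algorithm is given $k,s,r,\varepsilon$ and the numbers $\alpha,\zeta$ of Assumptions 1 and 2 below. We have not optimized its constants:

$$a=4/\sqrt\alpha,\quad b=\lceil10^6a^2\rceil,\quad K=8b^2k,\quad s'=9bs,\quad R=\lceil b\log_2(2d)\rceil,$$

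$$\varepsilon_1=60a^2\varepsilon,\qquad \varepsilon_2=3(5a+\sqrt{s'})\varepsilon_1,\qquad n_0=C_0k(\zeta+d/m),\qquad L=\log_2(2n/n_0).$$

The constant $C_0$ is large enough for Lemma 1 and for $n_0\ge b^2(K+k)\zeta$.

The server stores a matrix $A\succeq I$ with $\operatorname{rank}(A-I)\le K$, and a probability vector $p\in\mathbb R^d$. Throughout, $V=\operatorname{range}(A-I)$.

**Algorithm 1 (FedToll).** Start with the active set $\mathcal I=[n]$. While $|\mathcal I|\ge n_0$, run a *phase*. A phase sets $A=I$ and repeats the following *epoch*.

1. Reset $p$ to the uniform distribution.
2. For $R$ rounds:
   - The server announces prices $\tau_j>0$, where $\tau_j^2=\frac1{bs}+b\big(\operatorname{lev}_j(V)+kp_j\big)$.
   - Every active client performs the client update.
   - The server runs the acceptance test. If at least $|\mathcal I|/2$ clients pass, they *retire* from $\mathcal I$ with their current estimates, and the phase ends.
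   - Otherwise the server updates $p$.
3. The server updates $A$.

**Client update.** Let $N_i=I+X_i(A-I)X_i^\top$. Client $i$ approximately solves the weighted square-root Lasso

$$\min_v\ \rho_i(v)+\sum_j\tau_j|v_j|,\qquad \rho_i(v)=\big(|y_i-X_iv|_{N_i}^2+\varepsilon^2\big)^{1/2}.$$

From its solution $\hat{\mathbf s}_i$, with support $\hat\Omega_i$, it forms

$$\rho_i=\rho_i(\hat{\mathbf s}_i),\quad u_i=N_i^{-1}(y_i-X_i\hat{\mathbf s}_i)/\rho_i,\quad g_i=X_i^\top u_i,\quad \hat\ell_i=\rho_i(A-I)g_i .$$

It uploads $g_i$ and $\hat\Omega_i$. The vector $g_i$ is the negative gradient of $\rho_i(\cdot)$ at $\hat{\mathbf s}_i$. We require only the relaxed optimality conditions

$$|g_{ij}|\le2\tau_j\ \text{ for all }j,\qquad g_{ij}\operatorname{sign}(\hat{\mathbf s}_{ij})\ge\tau_j/2\ \text{ for }j\in\hat\Omega_i.\tag{2}$$

These can be met in polynomial time. The gradient of $\rho_i(\cdot)$ is $\Lambda$-Lipschitz with $\Lambda=\|X_i\|^2/\varepsilon$. So it suffices to solve the convex program to accuracy $1/(32bs\Lambda)$ and take one proximal gradient step.

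**Acceptance test.** The first time that $\|y_i'-X_i'(\hat\ell_i+\hat{\mathbf s}_i)\|\le3\varepsilon_1$, client $i$ stores $\hat\theta_i=\hat\ell_i+\hat{\mathbf s}_i$. It never uses its validation batch again. From that round on, it *volunteers* whenever $\|\hat\ell_i+\hat{\mathbf s}_i-\hat\theta_i\|\le3a\varepsilon_1$.

A volunteer forms $\tilde{\mathbf s}_i$ by zeroing the entries of $\hat{\mathbf s}_i$ of magnitude at most $\varepsilon_1$, and reports its support. While some coordinate lies in the supports of more than $2\zeta$ remaining volunteers, the server rejects all of those volunteers. The others pass.

**Server update.** After each round, the server computes

$$f_j=\min\Big\{1,\ \frac{k\,|\{i\in\mathcal I:j\in\hat\Omega_i\}|}{|\mathcal I|}\Big\},$$

multiplies $p_j$ by $1+f_j$, and renormalizes.

After each epoch, let $M$ be the mean of $A^{1/2}g_ig_i^\top A^{1/2}$ over the active clients and the $R$ rounds. Let $P$ project onto the top $\min(bk,d)$ eigenvectors of $M$, and put

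$$\tilde A=A^{1/2}(I+P)A^{1/2}.$$

Let $\lambda$ be the $(K+1)$-st largest eigenvalue of $\tilde A$, or $1$ if $K\ge d$. The new $A$ is obtained from $\tilde A$ by replacing each eigenvalue $t$ with $\max(1,t/\lambda)$.

**Algorithm 2 (extracting the representation).** The retired clients upload $(\hat\ell_i,\tilde{\mathbf s}_i)$.

1. Discard every client with $\max(\|\hat\ell_i\|,\|\tilde{\mathbf s}_i\|)>2r$. While two remaining clients $i,i'$, possibly equal, have $|\langle\hat\ell_i,\tilde{\mathbf s}_{i'}\rangle|>3r\varepsilon_2$, discard both.
2. Give each survivor the weight $\omega_i=1$, and write $G=\sum_i\omega_i\hat\ell_i\hat\ell_i^\top$ for the current weights. While some
$$\chi_i:=\omega_i\,\hat\ell_i^\top(G+\varepsilon^2d^{-1}I)^{-1}\hat\ell_i$$
exceeds $1/(12L\zeta)$, halve that $\omega_i$.
3. Return the matrix $\hat B$ of the top $k$ eigenvectors of $G$.

### 3.3 Theoretical analysis

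**Definition 1 (Subspace distance).** For $B,B'\in\mathbb R^{d\times k}$ with orthonormal columns, $\operatorname{dist}(B,B')=\|(I-B'B'^\top)B\|$. This quantity is symmetric in $B$ and $B'$.

**Assumption 1 (Sub-gaussian features).** At client $i$, $\mathbb E e^{\langle v,x\rangle}\le e^{\|v\|^2/2}$ for all $v$, and $H_i:=\mathbb E xx^\top\succeq\alpha I$ for some $\alpha>0$.

The first condition implies $H_i\preceq I$. FedORS assumes $H_i=I$.

**Assumption 2 (Sparsity and overlap).** Each support $\Omega_i=\operatorname{supp}(\mathbf s_i^*)$ has at most $s$ elements. Each coordinate lies in at most $\zeta$ of the supports, where $\zeta\ge1$.

Theorem 1 uses the next two assumptions only in part (iii).

**Assumption 3 (Orthogonality).** $B^{*\top}\mathbf s_i^*=0$ for every $i$.

**Assumption 4 (Robust span).** For some $\sigma>0$, every set $J$ of at least $n-4L^2n_0$ clients satisfies $\frac1n\sum_{i\in J}w_i^*w_i^{*\top}\succeq\sigma^2I$.

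For example, Assumption 4 holds if $n\ge1024n_0$ and every $k$ of the heads are linearly independent.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $n\ge n_0=C_0k(\zeta+d/m)$, and let*

$$m\ge C\big(k+s\log(ed/s)+\log n\big),\qquad T=CL\log(2d)\log(2+r/\varepsilon).$$

*With probability at least $1-Te^{-cm}$, Algorithm 1 stops within $T$ rounds and the following hold.*

*(i) Fewer than $n_0$ clients fail to retire. Every retired client has $\|\hat\theta_i-\theta_i^*\|\le C\varepsilon$.*

*(ii) All but at most $Ln_0$ retired clients have*

$$\|\hat\ell_i-B^*w_i^*\|\le C\sqrt s\,\varepsilon,\qquad\|\tilde{\mathbf s}_i-\mathbf s_i^*\|\le C\sqrt s\,\varepsilon .$$

*(iii) If Assumptions 3 and 4 also hold, Algorithm 2 returns $\hat B$ with*

$$\operatorname{dist}(\hat B,B^*)\le C\sqrt s\,r\varepsilon/\sigma^2 .$$

*Both algorithms use a number of arithmetic operations and eigendecompositions that is polynomial in $n,m,d$ and $\log(2+r/\varepsilon)$.*

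**Sample efficiency.** The table compares the noiseless guarantees for the representation. The middle column suppresses incoherence parameters and condition numbers.

| | FedORS | Pal et al. (2024) | Theorem 1 |
|---|---|---|---|
| Samples per client | $O(k+s\log d+\log n)$ per round | $\tilde O(k^2+s)$ per round | $O(k+s\log\frac{ed}s+\log n)$ in total |
| Condition on $nm$ | none | $\tilde\Omega(k^4sd)$ | $\Omega(kd)$ |
| What must be sparse | the error of every iterate | the residuals | the residuals |
| Allowed overlap $\zeta$ | not used | $O(n/k^2)$ | $O(n/k)$ |
| Incoherence | residuals against iterates and heads | $B^*$ and the heads | none |
| Orthogonality | yes | no | yes |
| Initialization | sparse initial error | warm start | none |
| Error floor | $\varepsilon_0$ | none | none |

Our hypotheses replace the conditions that FedORS places on its iterates; they are not implied by them. Some dependence on the overlap is unavoidable, and the next statement shows that both terms of $n_0$ are needed in part (ii).

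**Proposition 1.** *Let $2k\le d$, and give each client $m$ noiseless samples with standard Gaussian features. For every estimator there is an instance satisfying Assumptions 1–3, with $r=1$, on which the expected number of clients with $\|\hat\ell_i-\ell_i^*\|\ge1/2$ is at least*

$$\tfrac13\min\big\{n,\ k\max(\zeta,\lfloor d/(4m)\rfloor)\big\}.$$

Thus, for $m\le d/4$, the order $k(\zeta+d/m)$ is the optimal number of clients for separating the components of, say, 99% of them.

### 3.4 Adaptation to new clients

Suppose that $\operatorname{dist}(\hat B,B^*)\le\nu$. A client with a batch $(X,y)$ independent of $\hat B$ solves

$$\min_{w,v}\|v\|_1\quad\text{subject to}\quad\|\hat B^\top v\|\le r\nu,\qquad\|y-X(\hat Bw+v)\|\le2r\nu+\varepsilon.\tag{3}$$

**Theorem 2.** *Let the client follow the model of Section 3.1 and Assumption 1, with an $s$-sparse residual $\mathbf s^*$ orthogonal to $B^*$. If $m\ge C(k+s\log(ed/s))$, then with probability at least $1-e^{-cm}$ every solution of (3) satisfies*

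$$\|\hat Bw-B^*w^*\|+\|v-\mathbf s^*\|\le C(r\nu+\varepsilon).$$

The training clients, including those that did not retire, can solve (3) with their third batch.

**Corollary 1.** *In the setting of Theorem 1(iii), suppose the labels are noiseless, and let $0<\nu\le1$. Take $\varepsilon=c\nu\sigma^2/(r\sqrt s)$. With probability at least $1-Te^{-cm}$, after*

$$T=O\Big(L\log(2d)\log\frac{2sr}{\sigma\nu}\Big)$$

*rounds we have $\operatorname{dist}(\hat B,B^*)\le\nu$, and every client recovers both $B^*w_i^*$ and $\mathbf s_i^*$ to within $r\nu$.*

## 4 Conclusion

The sample size proposed in FedORS suffices for recovery to any accuracy, using data drawn once and hypotheses on the ground truth alone. Incoherence is not needed: prices separate the two components for most clients, and orthogonality extends recovery to the rest.

The result has limits. It is informative only when $\zeta\lesssim n/k$. Its noise guarantee is a stability bound, not a statistical rate. Algorithm 2 reveals the estimated components to the server. The constants are large, and we report no experiments.

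## A Related Work

**Shared representations.** The model without residuals is studied by Collins et al. (2021), Thekumparampil et al. (2021), Niu et al. (2024), Ding et al. (2026) and Cai et al. (2026). Their noise rates are sharper than our stability bound.

**Low rank plus sparse models.** The closest result is that of Pal et al. (2024), who also impose Assumption 2. Babu and Vaswani (2023) give an algorithm for the same measurement model. For fully observed matrices, deterministic conditions go back to Chandrasekaran et al. (2011), and Hsu et al. (2010) allow overlap of order $n/k$ when both factors are incoherent. Incoherence is also assumed by Tanner and Vary (2020) for global measurements, and by Fan et al. (2026) for federated time series. The aim of recovering most of a matrix without incoherence appears in the partial matrix completion of Kelner et al. (2023).

**Techniques.** Several ingredients are borrowed.

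- Representing shared structure by a learned covariance follows Argyriou et al. (2008) and Wipf (2012).
- Our logarithmic potential is related to Tyler (1987) and Hardt and Moitra (2013).
- The rank reduction is a multiplicative form of Frequent Directions (Liberty, 2013).
- The local program is the square-root Lasso (Belloni et al., 2011), and we bound its support as in Bickel et al. (2009). Kelner et al. (2024) rescale the Lasso to handle a few latent directions.
- The price update is the multiplicative weights method (Arora et al., 2012).
- Step 2 of Algorithm 2 is the leverage reweighting of Cohen et al. (2015).

What we believe to be new is the use of prices to prevent absorption (Lemmas 3 and 4), and the use of orthogonality in place of incoherence to extract $B^*$.

## B Proofs

For a subspace $W$, let $\mathcal A(W)$ be the set of vectors of norm at most $1$ that either lie in $W$ or are $s'$-sparse. Define

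$$\delta_i(W)=\sup_{x,x'\in\mathcal A(W)}\big|x^\top(X_i^\top X_i-H_i)x'\big| .$$

Suppose $z=\sum_tz_t$, where each $z_t$ lies in $W$ or is $s'$-sparse. Expanding $\|X_iz\|^2$ and taking square roots gives

$$\sqrt\alpha\,\|z\|\le\|X_iz\|+\sqrt{\delta_i(W)}\sum_t\|z_t\|.\tag{4}$$

We write $\operatorname{avg}$ for the mean over $i\in\mathcal I$, and put $\gamma=1/(100a)=\sqrt\alpha/400$. Note that $a\ge4$ and $1/b\le\gamma^2/100$.

### B.1 Key lemmas

Lemmas 1 and 2 contain all the probability. Lemma 3 analyzes one client, Lemma 4 the prices, and Lemma 5 one phase.

**Lemma 1 (Concentration).**

*(a) Let $m\ge C(k+s\log(ed/s))$. For a fixed $W$ of dimension at most $K+k$, we have $\delta_i(W)\le1/b$ with probability at least $1-e^{-cm}$.*

*(b) Suppose also that $m\ge C\log n$. With probability at least $1-e^{-cm}$, the bound $\operatorname{avg}\delta_i(W)\le1/b$ holds simultaneously for all such $W$ and all $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge C_0kd/m$.*

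*Proof.* Let $F,F'\in\mathbb R^{d\times(K+k)}$ have norm at most $1$. Define $D_i(F,F')$ like $\delta_i$, but replace the unit ball of $W$ by the image of the unit ball under $F$ for $x$, and under $F'$ for $x'$.

On a fixed subspace of dimension $q$, the form $X_i^\top X_i-H_i$ has norm at most $C(\sqrt{(q+t)/m}+(q+t)/m)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1, after whitening). Every pair $x,x'$ lies in one of at most $(ed/s)^{2s'}$ subspaces of dimension at most $2(K+k+s')$. A union bound, the AM–GM inequality and the bound on $m$ give

$$\mathbb P\big(D_i(F,F')>\tfrac1{4b}+C_1t/m\big)\le2e^{-t}\qquad(t\ge0).$$

This proves (a).

The variables $Z_i=m(D_i-\frac1{4b})_+/C_1$ are independent and satisfy $\mathbb Ee^{Z_i/2}\le3$. Hence, for fixed $F,F'$ and $\mathcal I$,

$$\mathbb P\big(\operatorname{avg}D_i>\tfrac1{2b}\big)\le3^{|\mathcal I|}e^{-c_1m|\mathcal I|}.$$

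Take a $1/4$-net of the spectral unit ball with at most $9^{d(K+k)}$ elements. Take a union bound over pairs from the net and over the at most $n^q$ sets of each size $q\ge C_0kd/m$. For large $C$ and $C_0$, the total probability is at most $\sum_{q\ge1}e^{-c_1mq/2}\le e^{-cm}$.

If $F_0$ is a net point within $1/4$ of $F$, then $D_i(F,F')\le D_i(F_0,F')+\frac14D_i(4(F-F_0),F')$. The same holds in the second argument. So $D^*=\sup_{F,F'}\operatorname{avg}D_i$ satisfies $D^*\le\frac1{2b}+\frac12D^*$, which proves (b). ∎

**Lemma 2 (Validation).** *With probability at least $1-nTe^{-cm}$, the following hold during the first $T$ rounds. Every stored $\hat\theta_i$ is within $2a\varepsilon_1$ of $\theta_i^*$. Every active client with $\|\hat\ell_i+\hat{\mathbf s}_i-\theta_i^*\|\le\varepsilon_1$ volunteers.*

*Proof.* Fix $i$, and consider the modified run in which client $i$ never volunteers. Its errors $\Delta=\theta_i^*-\hat\ell_i-\hat{\mathbf s}_i$ in that run are independent of its validation batch. By Lemma 1(a), with probability at least $1-Te^{-cm}$, the first $T$ of them satisfy

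$$\tfrac{\sqrt\alpha}2\|\Delta\|\le\|X_i'\Delta\|\le2\|\Delta\|.$$

The true run produces the same estimates up to and including the round in which $\hat\theta_i$ is stored. An estimate with $\|\Delta\|\le\varepsilon_1$ passes validation, because $2\varepsilon_1+\varepsilon\le3\varepsilon_1$. An estimate that passes has $\|\Delta\|\le8\varepsilon_1/\sqrt\alpha=2a\varepsilon_1$. Finally, any estimate with $\|\Delta\|\le\varepsilon_1$ is within $3a\varepsilon_1$ of the stored vector. Take a union bound over $i$. ∎

Until the end of the proof of Theorem 1, we work on the events of Lemmas 1(b) and 2 and on the event that $\delta_i(\{0\})\le1/b$ for all $i$. Since $m\ge C\log n$, these hold together with probability at least $1-Te^{-cm}$.

Within an epoch $A$ is fixed. Define

$$\phi_i=|\ell_i^*|_A,\qquad x_i=A^{-1}\ell_i^*/\phi_i,$$

with $x_i=0$ if $\phi_i=0$. Then $\|x_i\|^2\le x_i^\top Ax_i\le1$. Call client $i$ *clean* in a round if

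$$\delta_i(V+V^*)\le\gamma^2,\qquad\sum_{j\in\Omega_i}\tau_j^2\le\gamma^2,\qquad\|(x_i)_{\Omega_i\cup\hat\Omega_i}\|\le\tfrac1{20}.\tag{5}$$

The last condition rules out absorption.

**Lemma 3 (One client).** *In every round, every active client satisfies*

$$\sum_{j\in\hat\Omega_i}\tau_j^2\le8,\qquad|\Omega_i\cup\hat\Omega_i|\le s',\tag{6}$$

$$\langle g_i,Ax\rangle^2\le(1+\delta_i(W))\,x^\top Ax\quad\text{for every subspace $W$ and every }x\in W.\tag{7}$$

*If the client is clean, then:*

*(a) $\phi_i\ge20a\varepsilon$ implies $\langle g_i,\ell_i^*\rangle\ge\phi_i/(2a)$;*

*(b) $\phi_i<20a\varepsilon$ implies $\|\hat{\mathbf s}_i-\mathbf s_i^*\|\le\varepsilon_1$ and $\|\hat\ell_i+\hat{\mathbf s}_i-\theta_i^*\|\le\varepsilon_1$.*

*Proof.* Drop the index $i$. The definitions give $\rho\ge\varepsilon$ and

$$\|u\|^2+g^\top(A-I)g=u^\top Nu\le1,\qquad y-X(\hat\ell+\hat{\mathbf s})=\rho u.\tag{8}$$

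For $U\subseteq\hat\Omega$ with $|U|\le s'$, condition (2) gives $\sum_{j\in U}\tau_j^2\le4\|(X^\top u)_U\|^2\le8$. A set of exactly $s'$ coordinates has $\sum\tau_j^2\ge9$, so $|\hat\Omega|<s'$. Taking $U=\hat\Omega$ gives the first part of (6). It also gives $|\hat\Omega|\le8bs$, and hence the second part.

Next, $\langle g,Ax\rangle=g^\top(A-I)x+\langle u,Xx\rangle$. By (8) and Cauchy–Schwarz, its square is at most $x^\top(A-I)x+\|Xx\|^2$. This gives (7).

Now let the client be clean. Put $h=\hat{\mathbf s}-\mathbf s^*$ and $\Delta=\theta^*-\hat\ell-\hat{\mathbf s}=(\ell^*-\hat\ell)-h$. By (8), $\|X\Delta\|\le\rho+\varepsilon\le2\rho$. Since $\ell^*-\hat\ell\in V+V^*$ and $h$ is $s'$-sparse, (4) gives

$$\sqrt\alpha\|\Delta\|\le2\rho+\gamma(\|\Delta\|+2\|h\|).$$

Also $|\hat\ell|_A^2\le\rho^2g^\top(A-I)g\le\rho^2$. Since $\ell^*-h=\hat\ell+\Delta$, we get

$$\|\Delta\|\le\frac{3\rho}{\sqrt\alpha}+\frac{\|h\|}{20},\qquad|\ell^*-h|_A\le a\rho+\frac{\|h\|}{20}.\tag{9}$$

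By (5), (6) and the definition of the prices, $\sum_{j\in\Omega\cup\hat\Omega}\operatorname{lev}_j(V)\le9/b$. Because $A^{-1}\succeq I-P_V$, inequality (1) gives $|h|_A\ge0.8\|h\|$. With (9) and the triangle inequality, this yields

$$\|h\|\le2(\phi+a\rho).\tag{10}$$

Outside $\Omega$ we have $g_jh_j\ge0$ by (2). On $\Omega$ we have $\|g_\Omega\|\le2\gamma$. So $\langle g,h\rangle\ge-2\gamma\|h\|$. Since $\langle u,y-X\hat{\mathbf s}\rangle=\rho-\varepsilon^2/\rho$,

$$\langle g,\ell^*\rangle=\langle u,y-X\hat{\mathbf s}\rangle-\langle u,\xi\rangle+\langle g,h\rangle\ge0.96\rho-2\varepsilon-0.04\phi/a.\tag{11}$$

For (a), take $x=x_i$ and use the last condition in (5), then (9) and (10):

$$\phi=\langle x,h\rangle+\langle x,\ell^*-h\rangle\le\frac{\|h\|}{10}+a\rho\le0.2\phi+1.2a\rho .$$

Thus $\rho\ge2\phi/(3a)$, and (11) gives $\langle g,\ell^*\rangle\ge0.6\phi/a-2\varepsilon\ge\phi/(2a)$.

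For (b), note that $A^{-1}\ell^*\in V+V^*$. So (7) gives $\langle g,\ell^*\rangle\le1.01\phi$, and (11) then gives $\rho\le22a\varepsilon$. By (10) and (9), $\|h\|\le54a^2\varepsilon$ and $\|\Delta\|\le20a^2\varepsilon$. ∎

**Lemma 4 (Prices prevent absorption).** *In a completed epoch, at least 95% of the pairs (active client, round) are clean.*

*Proof.* We apply Markov's inequality to each condition in (5). By Lemma 1(b), the first fails for at most 1% of the pairs.

In every round, Assumption 2 and $|\mathcal I|\ge b^2(K+k)\zeta$ give

$$\operatorname{avg}\sum_{j\in\Omega_i}\tau_j^2\le\frac1b+\frac{\zeta}{|\mathcal I|}\,b(K+k)\le\frac2b .$$

So the second condition fails for at most 2% of the pairs.

For the third, (6) shows that in every round

$$\langle p,f\rangle\le\operatorname{avg}\sum_{j\in\hat\Omega_i}kp_j\le8/b .$$

Consider the unnormalized weights, started at $1$. Their sum is multiplied by $1+\langle p,f\rangle$ in each round, so it ends at most $de^{8R/b}$. Weight $j$ is multiplied by $1+f_j\ge2^{f_j}$. Hence the mean $\bar f_j$ of $f_j$ over the epoch satisfies

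$$\bar f_j\le\frac{\log_2d}R+\frac8{b\ln2}\le\frac{13}b\qquad\text{for every }j.$$

The vectors $x_i$ do not change during the epoch, and they lie in the $k$-dimensional space $A^{-1}V^*$. Let $\pi_j$ be its leverage scores, so that $x_{ij}^2\le\pi_j$. Put $\mu_j=\operatorname{avg}x_{ij}^2+\pi_j/k$, so that $\sum_j\mu_j\le2$. In every round,

$$\operatorname{avg}\|(x_i)_{\hat\Omega_i}\|^2\le\sum_j\min\Big\{\operatorname{avg}x_{ij}^2,\ \pi_j\frac{|\{i\in\mathcal I:j\in\hat\Omega_i\}|}{|\mathcal I|}\Big\}\le\sum_j\mu_jf_j .$$

The mean of the right side over the epoch is at most $26/b$. Also $\operatorname{avg}\|(x_i)_{\Omega_i}\|^2\le k\zeta/|\mathcal I|\le1/b$. So the third condition fails for a fraction at most $400\cdot27/b<1\%$. ∎

**Lemma 5 (Length of a phase).** *Within the first $T$ rounds, a phase completes at most $8b\log(1+r^2/\varepsilon^2)$ epochs without ending.*

*Proof.* Call a client *far* if $\phi_i\ge20a\varepsilon$. Consider a completed epoch that does not end the phase.

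*Step 1: more than 10% of the active clients are far.* Suppose not. By Lemma 4, in some round at least 85% of the active clients are clean and not far. Call these clients good. By Lemmas 3(b) and 2, each good client volunteers and has $\operatorname{supp}(\tilde{\mathbf s}_i)\subseteq\Omega_i$.

Each rejection step removes more than $2\zeta$ volunteers, of which at most $\zeta$ are good. So the number of good clients rejected is at most the number of other active clients. At least 70% of the active clients therefore pass, and the phase ends. This is a contradiction.

*Step 2: the growth step makes progress.* Put $\bar g_i=A^{1/2}g_i$. For far clients put $\bar\ell_i=A^{-1/2}\ell_i^*/\phi_i$, a unit vector in the $k$-dimensional space $\bar V=A^{-1/2}V^*$. By Step 1 and Lemmas 4 and 3(a), at least 5% of the pairs have a far client with $\langle\bar g_i,\bar\ell_i\rangle\ge1/(2a)$. For these pairs,

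$$\frac1{2a}\le\|P\bar g_i\|\,\|P\bar\ell_i\|+\|P_{\bar V}(I-P)\bar g_i\|.\tag{12}$$

Apply (7) with $W=A^{-1/2}\operatorname{range}(P)$. It gives $\|P\bar g_i\|^2\le1+\delta_i(W)$, so $\operatorname{tr}(PM)\le2$ by Lemma 1(b). Consequently $\|(I-P)M(I-P)\|\le2/(bk)$. The mean square of the last term of (12), over all pairs, is therefore at most $2/b$.

Let $\Gamma=\operatorname{avg}\big(\mathbf 1_{i\text{ far}}\|P\bar\ell_i\|^2\big)$. Summing (12) and applying Cauchy–Schwarz gives

$$\frac1{40a}\le\sqrt{2\Gamma}+\sqrt{2/b}.$$

Hence $\Gamma\ge1/(12800a^2)\ge1/b$.

*Step 3: a potential.* Let $\Phi(A)=\operatorname{avg}\log(|\ell_i^*|_A^2+\varepsilon^2)$. We have $\tilde A^{-1}=A^{-1/2}(I-P/2)A^{-1/2}$. So passing from $A$ to $\tilde A$ increases no $\phi_i$, and for a far client it multiplies $\phi_i^2$ by $1-\|P\bar\ell_i\|^2/2$. Since far clients have $\phi_i\ge\varepsilon$,

$$\Phi(\tilde A)\le\Phi(A)-\Gamma/4\le\Phi(A)-1/(4b).$$

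The new matrix is $\succeq\tilde A/\lambda$ with $\lambda\ge1$, so the rank reduction raises $\Phi$ by at most $\log\lambda$. It also lowers the log-determinant by at least $K\log\lambda$, whereas the growth step raises it by at most $bk$. The log-determinant starts at zero and stays nonnegative. Over $t$ epochs, therefore, $\sum\log\lambda\le tbk/K=t/(8b)$.

So $\Phi$ falls by at least $t/(8b)$ in $t$ epochs. It starts at most $\log(r^2+\varepsilon^2)$ and is never below $\log\varepsilon^2$. ∎

### B.2 Proof of the main theorem

**Proof of Theorem 1.** Each phase at least halves $|\mathcal I|$, so there are at most $L$ phases. By Lemma 5, Algorithm 1 stops within $LR(1+8b\log(1+r^2/\varepsilon^2))\le T$ rounds.

*Part (i).* This follows from the stopping rule and Lemma 2.

*Part (ii).* By Lemma 2, a volunteer has $\|\hat\ell_i+\hat{\mathbf s}_i-\theta_i^*\|\le5a\varepsilon_1$. By (6), thresholding moves $\hat{\mathbf s}_i$ by at most $\sqrt{s'}\varepsilon_1$. So every retired client satisfies

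$$\|\hat\ell_i+\tilde{\mathbf s}_i-\theta_i^*\|\le\varepsilon_2/3.\tag{13}$$

Put $U_i=\Omega_i\cup\operatorname{supp}(\tilde{\mathbf s}_i)$, and consider the clients that retire in one phase. Their vectors $z_i=\hat\ell_i-\ell_i^*$ lie in one subspace $W=V+V^*$ of dimension at most $K+k$. Each coordinate lies in at most $3\zeta$ of their sets $U_i$. Hence all but $12\zeta(K+k)\le n_0$ of them have $\sum_{j\in U_i}\operatorname{lev}_j(W)\le1/4$.

For such a client, (1) gives $\|(z_i)_{U_i}\|\le\|z_i\|/2$, and (13) gives $\|(z_i)_{U_i^c}\|\le\varepsilon_2/3$. So $\|z_i\|\le2\varepsilon_2/3$, and by (13) again,

$$\|\hat\ell_i-\ell_i^*\|\le\varepsilon_2,\qquad\|\tilde{\mathbf s}_i-\mathbf s_i^*\|\le\varepsilon_2.\tag{14}$$

Call a retired client *correct* if it satisfies (14). At most $Ln_0$ retired clients are incorrect, and $\varepsilon_2\le C\sqrt s\,\varepsilon$. This proves (ii).

*Part (iii).* Assumption 4 implies $\sigma\le r$. We may assume $\varepsilon_2\le\sigma/2$, since otherwise the claimed bound exceeds $1$.

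In Step 1 of Algorithm 2, correct clients pass the norm test. By orthogonality and (14), two correct clients satisfy $|\langle\hat\ell_i,\tilde{\mathbf s}_{i'}\rangle|\le3r\varepsilon_2$. Every discarded pair thus contains an incorrect client, so at most $Ln_0$ correct clients are discarded.

In Step 2, halving $\omega_i$ decreases $G$. So it reduces $\chi_i$ by a factor of at most $2$, and it reduces no other score. A client whose weight has ever been halved therefore keeps $\chi_i>1/(24L\zeta)$. Since $\sum_i\chi_i\le\operatorname{rank}G\le LK$, at most $24L^2K\zeta\le L^2n_0$ weights are ever changed. Also $\chi_i\le4\omega_ir^2d/\varepsilon^2$, so each weight is halved only logarithmically often. This bounds the running time.

Let $J$ be the set of correct survivors with final weight $1$. Then

$$|J|\ge n-n_0-2Ln_0-L^2n_0\ge n-4L^2n_0 .$$

By Assumption 4, (14) and Weyl's inequality for singular values,

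$$\lambda_k(G)\ge n(\sigma-\varepsilon_2)^2\ge n\sigma^2/4.\tag{15}$$

For every survivor $i$, correct or not, and every $i'\in J$, we have $|\langle\ell_{i'}^*,\tilde{\mathbf s}_i\rangle|\le5r\varepsilon_2$. Squaring, summing over $J$ and using Assumption 4 gives $\|B^{*\top}\tilde{\mathbf s}_i\|\le5r\varepsilon_2/\sigma$.

Put $Q=I-B^*B^{*\top}$. By orthogonality, $Q\theta_i^*=\mathbf s_i^*$. So by (13), $Q\hat\ell_i$ is within $\varepsilon_3:=6r\varepsilon_2/\sigma$ of $\mathbf s_i^*-\tilde{\mathbf s}_i$. That vector is supported on $U_i$, and therefore

$$\|(Q\hat\ell_i)_{U_i^c}\|\le\varepsilon_3\quad\text{for every survivor }i.\tag{16}$$

It remains to control the entries inside $U_i$. By Cauchy–Schwarz and the stopping rule of Step 2,

$$\omega_i(Q\hat\ell_i)_j^2\le\chi_i\big((QGQ)_{jj}+\varepsilon^2/d\big)\le\frac{(QGQ)_{jj}+\varepsilon^2/d}{12L\zeta}.$$

Over all phases, each coordinate lies in at most $3L\zeta$ of the sets $U_i$. Summing over $i$ and $j$ gives

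$$\operatorname{tr}(QGQ)\le\tfrac14\big(\operatorname{tr}(QGQ)+\varepsilon^2\big)+\sum_i\omega_i\|(Q\hat\ell_i)_{U_i^c}\|^2 .$$

With (16), this yields $\operatorname{tr}(QGQ)\le2n\varepsilon_3^2$. Finally, $G\succeq\lambda_k(G)\hat B\hat B^\top$, so (15) gives

$$\operatorname{dist}(\hat B,B^*)^2\le\|Q\hat B\|_F^2\le\frac{\operatorname{tr}(QGQ)}{\lambda_k(G)}\le\frac{8\varepsilon_3^2}{\sigma^2}.$$

Thus $\operatorname{dist}(\hat B,B^*)\le18r\varepsilon_2/\sigma^2$, which proves (iii). ∎

**Proof of Proposition 1.** First place $\min(n,k\zeta)$ clients in $k$ groups of size at most $\zeta$. Give group $t$ the model $e_t$, the $t$-th standard basis vector, and give all other clients the model $0$.

Two instances produce these models. In one, $B^*=[e_1,\dots,e_k]$ and all residuals vanish. In the other, $B^*=[e_{k+1},\dots,e_{2k}]$, all heads vanish, and the models are the residuals. The data have the same law in both, while $\ell_i^*$ differs by a unit vector for every grouped client. So in one of the two instances, at least half of the grouped clients have error at least $1/2$, in expectation.

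Next use groups of size at most $\lfloor d/(4m)\rfloor$ and zero residuals. Give group $t$ an independent uniformly random unit vector $v_t$ as its model. The features of the group span at most $d/4$ dimensions. By Markov's inequality, the component of $v_t$ orthogonal to them has norm at least $1/2$ with probability at least $2/3$. Given all the data, this component is symmetric about zero. So each grouped client has error at least $1/2$ with probability at least $1/3$. Some fixed choice of the $v_t$ attains this average. ∎

**Proof of Theorem 2.** Let $W=\operatorname{range}(\hat B)+V^*$ and $\hat Q=I-\hat B\hat B^\top$. By Lemma 1(a), $\delta(W)\le\gamma^2$ with the stated probability. We have $\|\hat Q\ell^*\|\le r\nu$, and orthogonality gives $\|\hat B^\top\mathbf s^*\|\le r\nu$. Hence $(\hat B^\top\ell^*,\mathbf s^*)$ is feasible in (3).

For a solution $(w,v)$, put $h=v-\mathbf s^*$ and $z=\hat Bw-\ell^*\in W$. From $\|v\|_1\le\|\mathbf s^*\|_1$ we get $\|h\|_1\le2\sqrt s\|h\|$. Sort the entries of $h$ by magnitude and cut them into blocks of size $s$. This writes $h$ as a sum of $s$-sparse vectors whose norms total at most $\|h\|+\|h\|_1/\sqrt s\le3\|h\|$. By (4),

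$$\sqrt\alpha\|z+h\|\le2(r\nu+\varepsilon)+\gamma(\|z\|+3\|h\|).$$

The first constraint in (3) gives

$$\|h\|\le\|\hat B^\top h\|+\|\hat Q(z+h)\|+\|\hat Qz\|\le\|z+h\|+3r\nu,$$

and so $\|z\|+3\|h\|\le5\|z+h\|+12r\nu$. Since $5\gamma\le\sqrt\alpha/2$, we conclude that $\|z+h\|\le C(r\nu+\varepsilon)$. The same bound follows for $\|z\|+\|h\|$. ∎

**Proof of Corollary 1.** Theorem 1(iii) gives $\operatorname{dist}(\hat B,B^*)\le c'\nu$, where $c'$ can be made as small as we wish by the choice of the constant in $\varepsilon$. Also $\varepsilon\le c'r\nu$. The third batches are independent of $\hat B$. Apply Theorem 2 to each of them with $c'\nu$ in place of $\nu$, and take a union bound using $m\ge C\log n$. ∎
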